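# Few-Step Linear Samplers Need Both History and Noise under L² Field Error, and One Extra Vector Suffices for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse steps in flow matching (FM) lose covariance, and inference-time corrections try to recover it with velocity history and isotropic noise. We determine the value of these two resources for *linear samplers*, which combine vectors with arbitrary, adaptively chosen scalar weights. The supplied field is assumed accurate only in $L^2$.

Without history, noise cannot beat first order. For $N\le c\sqrt{d/\log d}$ evaluations in dimension $d$, a field with error $e^{-cd/N^2}$ keeps every memoryless linear sampler at Wasserstein distance $\Omega(\sqrt d/N)$ and total variation distance at least $0.99$ from a well-conditioned Gaussian. The same bounds hold with the exact field of a Gaussian mixture, provided the state and the denoiser receive nonnegative weights.

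Without noise, a discontinuous field with error $O(d^{-1/2}\log d)$ defeats every linear sampler, whatever its memory and budget.

With both resources, two stored vectors suffice. We sample any slightly smoothed mixture of $k$ Gaussians with arbitrary covariances to fixed accuracy. The number of evaluations and the amplification of field error are polylogarithmic in $d$, $k$, and the ratio of data scale to smoothing scale.

## 1 Introduction

Flow matching generates a sample by following a learned velocity field from noise to data [1, 2]. Its cost is the number $N$ of field evaluations. Li et al. [3] identified what a coarse step loses: a population Euler step of length $h$ returns a conditional mean, and so omits a covariance of order $h^2$. Their sampler, SADrift, recovers part of it with a moving average of past velocities and adaptively scaled isotropic noise. They note that isotropic noise alone cannot match an anisotropic deficit, and they prove a one-step expansion for the corrected update.

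A one-step expansion does not tell us whether either resource is needed, because the errors of different steps can cancel. Indeed, with the exact field of a Gaussian, a tuned Euler-type scheme converges exponentially fast [4]; see also [5]. We therefore ask a global question. Can some schedule, noise calibration, or feedback rule replace history? Can history replace noise? How much is gained by having both?

Earlier lower bounds do not separate these resources. Jiao, Zhou, and Li [6] prove a sharp $\sqrt d$ step complexity, up to logarithms, for DDPM [7] on Gaussians. They treat standard schedules and three variance rules, and leave arbitrary schedules open. Akhtar et al. [8] study a first-order barrier for path-space KL divergence and remove it with Jacobian-vector products. A lower bound on paths does not constrain the output law. Xun and Price [9] show that all samplers need $\widetilde\Omega(\sqrt d)$ evaluations on exponentially large random codebooks, and [10, 11] study this general-data problem further. On such targets the lower bound holds with unlimited memory. Among positive results, [4, 5] require exact scores for their logarithmic Gaussian bounds, and the dimension-free mixture bound of [12] concerns isotropic components.

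We make three contributions. First, we prove a first-order barrier for all memoryless linear samplers, including those with injected noise and arbitrary feedback. It holds for a very accurate learned field, and for an exact population field when the weights are nonnegative. Second, we show that $L^2$ accuracy cannot support any noiseless linear sampler. This extends a known failure of the probability-flow ODE [13] to all such solvers and to macroscopic error. Third, we give a noisy sampler that stores two vectors and has polylogarithmic cost on smoothed Gaussian mixtures. On the instances of our first result, one additional vector lowers the cost from $\widetilde\Theta(\sqrt d)$ to $O(\log^4 d)$.

## 2 Preliminaries

We first fix the notion of field accuracy, then the sampler classes, and then the Gaussian behind the lower bounds. The letters $c,C$ denote positive absolute constants, and $u_+=\max(u,0)$.

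### 2.1 Flow matching and field accuracy

Let $\mathbf x_{\rm data}\sim p$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent in $\mathbb R^d$. Linear FM uses $\mathbf x_t=(1-t)\boldsymbol\epsilon+t\mathbf x_{\rm data}$. For $0<t<1$, the vector $\mathbf x_t/t$ has law $p_\tau=p*\mathcal N(\mathbf 0,\tau\mathbf I)$, where $\tau=(1-t)^2/t^2$. The score, denoiser, and population velocity are

$$\mathbf s_\tau=\nabla\log p_\tau,\qquad \mathbf D_\tau(\mathbf y)=\mathbf y+\tau\mathbf s_\tau(\mathbf y),\qquad \mathbf v(\mathbf x,t)=\frac{\mathbf D_\tau(\mathbf x/t)-\mathbf x}{1-t}.\tag{1}$$

One evaluation of any of them gives the other two. A supplied Borel velocity field defines $\hat{\mathbf s}_\tau$ and $\hat{\mathbf D}_\tau$ by the same relations. We call the field **$\varepsilon$-accurate for $p$** if

$$\tau\,\mathbb E_{p_\tau}\|\hat{\mathbf s}_\tau-\mathbf s_\tau\|^2\le\varepsilon^2\qquad\text{for every }\tau>0.\tag{2}$$

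The left side is the excess noise-prediction loss. Our lower-bound targets are centered, so their velocities at $t=0,1$ are multiples of the input. Evaluations at those times would add nothing.

### 2.2 Linear samplers

A *linear sampler* forms its queries and its output as scalar-weighted sums of stored vectors, field values, and fresh standard Gaussian vectors. The weights and noise levels may be any measurable functions of the whole past. They may also depend on the target and on the field. They may not depend on noise that has not yet been drawn.

A linear sampler is **memoryless** if it stores one vector. It starts from $\mathbf x_0\sim\mathcal N(\mathbf 0,\mathbf I)$, outputs $\mathbf x_N$, and updates by

$$\mathbf y_i=u_i\mathbf x_i,\qquad \mathbf w_i=a_i\mathbf y_i+b_i\hat{\mathbf D}_{\tau_i}(\mathbf y_i),\qquad \mathbf x_{i+1}=\mathbf w_i+\nu_i\boldsymbol\xi_i.\tag{3}$$

Here $u_i\ne0$, the vector $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf I)$ is fresh, and the levels $\tau_i$ need not be monotone. The sampler is **forward** if $a_i,b_i\ge0$ always.

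Forward samplers include Euler, DDIM, DDPM, Langevin correctors with step at most $\tau$, and Restart [14] with Euler steps. They also include Euler-based SADrift with its history drift switched off, since its noise calibration only selects the scalar $\nu_i$.

A linear sampler is **noiseless** if every query and the output lie in the span of one initial vector $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ and the earlier field values. Its memory is unrestricted. This class contains all explicit Runge–Kutta and linear multistep solvers.

### 2.3 A three-block Gaussian

Let $d=3m$, and split the coordinates into three equal blocks indexed by $\ell\in\{-1,0,1\}$. Let $\mathbf S$ be the diagonal matrix equal to $\ell$ on block $\ell$, and set

$$\gamma=\mathcal N(\mathbf 0,\mathbf I+0.1\,\mathbf S).$$

We write $V_-(\mathbf x),V_0(\mathbf x),V_+(\mathbf x)$ for the mean squared coordinate of $\mathbf x$ in each block.

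## 3 Method

We first remove history and then remove noise. We then construct an update that uses both and bound its global error.

### 3.1 Noise without history

**Theorem 3.1 (Memoryless barrier).** *There is an absolute constant $c>0$ such that, for all large $d=3m$ and $1\le N\le c\sqrt{d/\log d}$, the bounds*

$$\mathrm{TV}(\mathrm{Law}(\mathbf x_N),p)\ge0.99,\qquad W_2(\mathrm{Law}(\mathbf x_N),p)\ge\frac{c\sqrt d}{N}\tag{4}$$

*hold in each of the following settings.*

*(a) The target is $p=\gamma$. There is one $e^{-cd/N^2}$-accurate field for which every memoryless sampler satisfies Eq. (4).*

*(b) The target $p$ is a fixed mixture of at most $d^2$ centered Gaussians with covariance spectra in $[0.9,1.1]$, and $\mathrm{TV}(p,\gamma)\le1/d$. Every forward memoryless sampler that uses the exact population field of $p$ satisfies Eq. (4).*

Along the true path of $\gamma$, the three block variances are affine in $\ell$. Rescaling and isotropic noise preserve this property. A step of size $\beta$ along the field bends the profile by order $\beta^2$, always in the convex direction. This bend is the part of the covariance deficit in [3] that neither operation can repair. We compare progress with bending through

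$$\boxed{Z(\mathbf x)=\frac{(V_+-V_-)-K(V_++V_--2V_0)}{V_-+V_0+V_+}},\qquad Z(\mathbf 0)=0.\tag{5}$$

Target samples have $Z\approx1/15$. We show that an evaluation raises $Z_+$ by only $O(1/K)$, and that noise pulls $Z$ toward zero. Taking $K$ proportional to $N$ gives the theorem.

A sampler could try to undo the bend by giving the model a noise level that does not match its state. In (a), such queries are off-distribution and receive an uninformative answer, a device also used in [9]. In (b), rare mixture components let the exact posterior detect the mismatch. Appendices A and B give the proofs.

### 3.2 History without noise

**Theorem 3.2 (Noiseless barrier).** *For all large $d=3m$, there is a $(Cd^{-1/2}\log d)$-accurate Borel field for $\gamma$ with the following property. The output of every noiseless linear sampler, with any finite number of evaluations, is at total variation distance at least $0.99$ and $W_2$ distance at least $c\sqrt d$ from $\gamma$.*

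The field is discontinuous. Its first informative answer points along a line that, apart from the starting point, lies in a set of measure zero. Eq. (2) places no constraint on the field there. The construction uses a planar Nikodym set and appears in Appendix C.

### 3.3 History along a noisy probe

We now use noise to explore the field and history to accumulate what it finds. To move a state $\mathbf x$ from level $\tau$ to level $\tau-h$, we copy it into a probe and noise the probe further. The scores seen along the way are added to $\mathbf x$. If $\mathbf x\sim p_\tau$, every query has exactly the law under which Eq. (2) measures error.

Fix a number $r$ of probe evaluations. For $1\le l\le r$, define

$$e_l=100\,l^2,\qquad \eta_l=e_lh,\qquad \omega_l=\prod_{j\le r,\ j\ne l}\frac{j^2}{j^2-l^2},$$

and put $\eta_0=0$. The $\omega_l$ are the Lagrange weights that extrapolate from $\eta_1,\dots,\eta_r$ to zero. Starting from $C_0=0$, set

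$$c_l=\sqrt{(e_l+C_{l-1})^2+2e_l\omega_l}-(e_l+C_{l-1}),\qquad C_l=C_{l-1}+c_l.\tag{6}$$

These coefficients depend only on $r$. Appendix D shows that they are real and satisfy

$$\sum_l|c_l|\le3\sqrt r,\qquad |C_r-1|\le0.15.\tag{7}$$

With $\mathbf y_0=\mathbf x$, probes $\mathbf y_l=\mathbf y_{l-1}+\sqrt{\eta_l-\eta_{l-1}}\,\boldsymbol\xi_l$, and $\nu^2=(2C_r-1)h$, the update is

$$\boxed{\mathbf x'=\mathbf x+h\sum_{l=1}^rc_l\,\hat{\mathbf s}_{\tau+\eta_l}(\mathbf y_l)+\nu\boldsymbol\xi}.\tag{8}$$

> **Algorithm 1** Probe averaging with two stored vectors
>
> **Require:** field $\hat{\mathbf s}$, levels $\tau_0>\tau_\star>0$, integers $r,n$. Each $\boldsymbol\xi$ is a fresh standard Gaussian vector.
>
> 1. Set $T=\log(\tau_0/\tau_\star)$ and $\tau_i=\tau_0e^{-iT/n}$. Draw $\mathbf x\sim\mathcal N(\mathbf 0,\tau_0\mathbf I)$.
> 2. For $i=0,\dots,n-1$, with $h=\tau_i-\tau_{i+1}$:
>    - Set $\mathbf y\leftarrow\mathbf x$.
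>    - For $l=1,\dots,r$, set $\mathbf y\leftarrow\mathbf y+\sqrt{\eta_l-\eta_{l-1}}\,\boldsymbol\xi$ and then $\mathbf x\leftarrow\mathbf x+hc_l\hat{\mathbf s}_{\tau_i+\eta_l}(\mathbf y)$.
>    - Set $\mathbf x\leftarrow\mathbf x+\nu\boldsymbol\xi$.
> 3. Return $\mathbf x$.

Adding noise and extrapolating back is the idea behind SIMEX [15]. Cancelling a variance bias through correlated noise is familiar from the Leimkuhler–Matthews scheme [16]. Here Eq. (6) turns the entire covariance error of the step into an extrapolation remainder.

**Proposition 3.3 (Covariance restoration).** *Let $p$ have finite second moments, let $0<h<\tau$, and write $\mathbf F_u=\mathbb E_{p_u}[\mathbf s_u\mathbf s_u^\top]$. If $\mathbf x\sim p_\tau$ and the field is exact, then $\mathbf x'$ has the mean of $p$, and*

$$\mathrm{Cov}(\mathbf x')-\mathrm{Cov}(p_{\tau-h})=2h\sum_{l=1}^r\omega_l\eta_l\mathbf F_{\tau+\eta_l}.\tag{9}$$

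*For $p=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, the right side equals $2h\prod_l\eta_l(\boldsymbol\Sigma+(\tau+\eta_l)\mathbf I)^{-1}$.*

The sum in Eq. (9) extrapolates $\eta\mapsto\eta\mathbf F_{\tau+\eta}$ to the point where it vanishes. For fixed data with $\mathbf F$ of class $C^r$, the full covariance error is therefore $O(h^{r+1})$.

### 3.4 Distributional effect of probe averaging

For Gaussian mixtures, Proposition 3.3 applies within each component. The remaining error comes from uncertainty about the component, and its bound does not involve the dimension.

**Theorem 3.4 (Two vectors suffice).** *Let $p$ be a mixture of $k$ Gaussians with arbitrary weights, means, and positive semidefinite covariances. Suppose that $\mathbb E_p\|\mathbf x\|^2\le R^2$ and that the field is $\varepsilon$-accurate. Put $H=1+\log k$. If $r\ge3$ and $n\ge100r^2T$, Algorithm 1 uses $rn$ evaluations, and its output law $\hat p$ satisfies*

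$$\mathrm{TV}(\hat p,p_{\tau_\star})^2\le C\left(\frac{R^2}{\tau_0}+rT\varepsilon^2+\frac{r^4H^2T^2}{n}+nd\,4^{-r}\right).\tag{10}$$

*The third term is absent when $k=1$.*

For $\delta\in(0,1/2)$ and $\tau_\star\le R^2$, take $\tau_0=R^2/\delta^2$. Choose $r\asymp\log(dHT/\delta)$ and $n\asymp r^4H^2T^2/\delta^2$, with sufficiently large constants. Then

$$N=O(r^5H^2T^2/\delta^2),\qquad \mathrm{TV}(\hat p,p_{\tau_\star})=O\big(\delta+\varepsilon\sqrt{rT}\big).$$

For a single Gaussian, $N=O(r^3T)$ suffices. The sampler needs no mixture parameters beyond bounds on $k$ and $R$, and no derivatives of the field. Appendix D gives the proof.

## 4 The separation

The table compares the sampler classes on identical targets and fields. In the first row, the field is the one for the largest admissible $N$.

| Linear sampler | Instance | Evaluations for $\mathrm{TV}\le0.01$ |
|---|---|---|
| Noise, one vector | Theorem 3.1(a) | $\Omega(\sqrt{d/\log d})$ |
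| Noise, one vector, forward | Theorem 3.1(b) | $\Omega(\sqrt{d/\log d})$ |
| No noise, unlimited memory | Theorem 3.2 | No finite number |
| Noise, two vectors | Each of the three | $O(\log^4d)$ |

To obtain the last row, note that all three fields are $d^{-1/5}$-accurate for $\gamma$ when $d$ is large. For the mixture, this is checked at the end of Appendix D. Apply Theorem 3.4 to $\gamma$ with $\tau_\star=1/d$, and use $\mathrm{TV}(\gamma_{1/d},\gamma)=O(d^{-1/2})$.

With fields of this accuracy, DDPM samples $\gamma$ in $\widetilde O(\sqrt d)$ steps [6, Theorem 1 and Example 1]. The exponent $1/2$ in the first two rows is therefore sharp.

## Conclusions

For linear samplers with $L^2$-accurate fields, history and noise do different jobs. Noise keeps queries where the field is accurate, and history removes a covariance error that scalar tuning cannot cancel. One extra vector is both necessary and sufficient for polylogarithmic cost on smoothed Gaussian mixtures.

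**Limitations.** The lower bounds do not cover coordinatewise weights or Jacobian access. Theorem 3.1(b) leaves negative weights with an exact field open. Theorem 3.2 says nothing about fields with accurate derivatives. The positive result concerns Algorithm 1 and not SADrift itself. Our constants are large, and we make no empirical claims.

## A Covariance bending along a memoryless trajectory

Throughout Appendices A–C, we assume $K\ge10^5$ and $K^2\log d\le c_0d$, where $c_0$ is a sufficiently small absolute constant. For Theorem 3.1 we take $K=10^5N$, which is allowed once its constant $c$ is small.

We have $Z(\mathbf x)=\mathbf x^\top\mathbf Q\mathbf x/\|\mathbf x\|^2$, where $\mathbf Q$ is diagonal with block entries

$$q_-=-1-K,\qquad q_0=2K,\qquad q_+=1-K.$$

Thus $\operatorname{tr}\mathbf Q=0$ and $\|\mathbf Q\|=2K$. When $V_-+V_+>0$, define the slope $\sigma\in[-1,1]$ and the bend $\chi\le1$ of a vector by

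$$(V_-,V_0,V_+)=\bar V\,(1-\sigma,\ 1-\chi,\ 1+\sigma).$$

Then $Z=(2\sigma-2K\chi)/(3-\chi)$. We also write $\mathbf M_\theta=\mathbf S(\mathbf I+\theta\mathbf S)^{-1}$.

**Lemma A.1 (One evaluation).** *Let $0\le\theta\le0.1$, let $\mathbf y$ have slope $\sigma$, and let $\mathbf w=(\alpha\mathbf I+\beta\mathbf M_\theta)\mathbf y$. Put $e=|\theta-\sigma|$. If $\alpha\beta\ge0$, we may instead put $e=(\theta-\sigma)_+$. If*

$$z:=Z(\mathbf y)_++9/K+25Ke^2\le K,$$

*then $Z(\mathbf w)\le z$.*

*Proof.* If $\alpha=0$, then $V_0(\mathbf w)=0$ and $Z(\mathbf w)\le0$. Otherwise, rescale so that $\alpha=\bar V=1$. With $\rho_\pm=(1\pm\sigma)/(1\pm\theta)$,

$$V_\pm(\mathbf w)=1\pm\sigma\pm2\beta\rho_\pm+\beta^2\frac{1\pm\sigma}{(1\pm\theta)^2},\qquad V_0(\mathbf w)=1-\chi.$$

It suffices to show that the quadratic $F(\beta)=\sum_\ell(q_\ell-z)V_\ell(\mathbf w)$ is nonpositive. Its constant term is

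$$F(0)=-(3-\chi)(z-Z(\mathbf y))\le-18/K-50Ke^2.$$

Its quadratic coefficient is at most $-2(K-1)/1.21\le-K$. Its linear term is

$$2\beta\left[\rho_++\rho_-+(K+z)\frac{2(\theta-\sigma)}{1-\theta^2}\right]\le2|\beta|(3+5Ke),$$

for either permitted choice of $e$. Hence $F(\beta)\le F(0)+(3+5Ke)^2/K\le0$. □

The next lemma accumulates this bound under arbitrary feedback.

**Lemma A.2 (Noise and feedback).** *Let $\mathbf A$ be symmetric and traceless with $\|\mathbf A\|\le2K$. Put $Y(\mathbf x)=\mathbf x^\top\mathbf A\mathbf x/\|\mathbf x\|^2$ and $Y(\mathbf 0)=0$. Let $N<d$ and $\Delta\ge0$. Suppose that, in Eq. (3),*

$$Y(\mathbf w_i)\le Y(\mathbf x_i)_++\Delta\qquad\text{whenever }\mathbf x_i\in\mathcal U,$$

*for a Borel set $\mathcal U$. Let $i_*$ be the first index with $\mathbf x_i\notin\mathcal U$. With probability at least $1-1/d$,*

$$Y(\mathbf x_i)\le N\Delta+1/60\qquad\text{for all }i\le\min(N,i_*).$$

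*Proof.* We use concentration on the unit sphere of $\mathbb R^n$ [17]: an $L$-Lipschitz function satisfies $\mathbb Ee^{\mu(f-\mathbb Ef)}\le e^{\mu^2L^2/(2(n-2))}$. Put $\mu=360\log d$ and $z_0=70\mu K^2/d$. For small $c_0$, we have $z_0\le1/120$.

Fix $\mathbf w\ne\mathbf 0$ and $\nu\ne0$, and let $\mathbf u=\mathbf w/\|\mathbf w\|$. The direction of $\mathbf w+\nu\boldsymbol\xi$ is $\mathbf u\cos\phi+\boldsymbol\zeta\sin\phi$, where $\boldsymbol\zeta$ is uniform on the unit sphere of $\mathbf u^\perp$ and independent of $\phi$. Therefore

$$Y(\mathbf w+\nu\boldsymbol\xi)=Y(\mathbf w)\cos^2\phi+f(\boldsymbol\zeta),\qquad f(\boldsymbol\zeta)=\mathbf u^\top\mathbf A\boldsymbol\zeta\,\sin2\phi+\boldsymbol\zeta^\top\mathbf A\boldsymbol\zeta\,\sin^2\phi.$$

Given $\phi$, the function $f$ is $8K|\sin\phi|$-Lipschitz. Since $\mathbf A$ is traceless, its mean is $-Y(\mathbf w)\sin^2\phi/(d-1)$. The conditional expectation of $e^{\mu Y(\mathbf w+\nu\boldsymbol\xi)}$ is thus at most $\exp\big(\mu[Y(\mathbf w)\cos^2\phi+z_0\sin^2\phi]\big)$. It follows that

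$$\mathbb Ee^{\mu Y(\mathbf w+\nu\boldsymbol\xi)}\le e^{\mu\max(Y(\mathbf w),z_0)}.$$

This bound is trivial for $\nu=0$. For $\mathbf w=\mathbf 0$, it follows from concentration on the full sphere.

Let $E_i=\mathbb E[e^{\mu Y(\mathbf x_i)}\mathbf 1_{i\le i_*}]$. The event $\{i<i_*\}$ and the pair $(\mathbf w_i,\nu_i)$ are determined before $\boldsymbol\xi_i$ is drawn. Hence

$$E_0\le e^{\mu z_0},\qquad E_{i+1}\le e^{\mu\Delta}(E_i+2e^{\mu z_0}),$$

so $E_i\le(2i+1)e^{\mu(i\Delta+z_0)}$. By Markov's inequality and a union bound, the failure probability is at most $(N+1)^2e^{-\mu/120}\le1/d$. □

**Lemma A.3 (From the statistic to distances).** *Suppose $\mathrm{TV}(p,\gamma)\le1/d$ and $\mathbb P(Z(\mathbf x)\le1/30)\ge0.995$. For large $d$, the law of $\mathbf x$ is at total variation distance at least $0.99$ and $W_2$ distance at least $c\sqrt d/K$ from $p$.*

*Proof.* For a block of independent centered Gaussian coordinates with equal variances,

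$$\mathbb P(|V_\ell/\mathbb EV_\ell-1|>u)\le2e^{-mu^2/8},\qquad0<u<1.\tag{11}$$

Take $u=1/(200K)$. Then $\mathbf x^\circ\sim p$ satisfies $Z(\mathbf x^\circ)\ge1/20$ and $\|\mathbf x^\circ\|\ge\sqrt d/2$ with probability at least $1-2/d$. This gives the total variation bound. Comparing unit vectors also gives

$$|Z(\mathbf x)-Z(\mathbf x^\circ)|\le8K\|\mathbf x-\mathbf x^\circ\|/\|\mathbf x^\circ\|.\tag{12}$$

Under every coupling, $\|\mathbf x-\mathbf x^\circ\|\ge\sqrt d/(960K)$ therefore holds with probability at least $0.99$. □

**Proof of Theorem 3.1(a).** Put $\theta=0.1/(1+\tau)$. Then $\gamma_\tau=\mathcal N(\mathbf 0,(1+\tau)(\mathbf I+\theta\mathbf S))$, and

$$\mathbf s_\tau(\mathbf y)=\frac{-\mathbf y+\theta\mathbf M_\theta\mathbf y}{1+\tau}.\tag{13}$$

If $V_\pm$ have relative errors at most $u/2\le1/2$, then $|\sigma-\theta|\le u$. Eq. (11) therefore gives

$$\gamma_\tau(|\sigma-\theta|>u)\le4e^{-du^2/96},\qquad 0<u\le1.\tag{14}$$

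Let $\hat{\mathbf s}_\tau=\mathbf s_\tau$ where $|\sigma-\theta|\le1/K$, and let $\hat{\mathbf s}_\tau(\mathbf y)=-\mathbf y/(1+\tau)$ elsewhere. By Cauchy–Schwarz, making this replacement on a set of probability $q$ contributes at most $Cd\sqrt q$ to Eq. (2). Eq. (14) then gives $\varepsilon^2\le Cd\,e^{-d/(192K^2)}$. For a sufficiently small constant $c$ in the theorem, this implies $\varepsilon\le e^{-cd/N^2}$.

Let $\mathcal U=\{Z\le1\}$ and $\mathbf x_i\in\mathcal U$. Either $\mathbf w_i$ is a multiple of $\mathbf x_i$, or Lemma A.1 applies with $e\le1/K$. In both cases,

$$Z(\mathbf w_i)\le Z(\mathbf x_i)_++34/K.$$

By Lemma A.2, with probability at least $1-1/d$ we have $Z(\mathbf x_i)\le1/30$ for all $i\le\min(N,i_*)$. On this event $i_*>N$. Lemma A.3 finishes the proof. □

## B The barrier under an exact population field

**The target.** For each pair $\lambda_-<\lambda_+$ in the grid $\{0.9+0.2j/d:0\le j\le d\}$, take the centered Gaussian with block variances

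$$\lambda_-,\qquad\lambda_0=(\lambda_-+\lambda_+)/2,\qquad\lambda_+.$$

There are at most $d^2$ such components, and $\gamma$ is one of them. Let $p$ be $(1-1/d)\gamma$ plus $1/d$ times their uniform mixture. Every component has weight at least $d^{-3}$.

**The denoiser.** Fix $\tau$ and $\mathbf y$. For each component, put

$$\Lambda_\ell=\lambda_\ell+\tau,\qquad\theta=\frac{\lambda_+-\lambda_-}{2\Lambda_0}\in(0,0.1],\qquad\psi=\frac{\lambda_+-\lambda_-}{2\Lambda_-\Lambda_+}.$$

Let $\langle\cdot\rangle$ denote the posterior average over components given $\mathbf y$. The denoiser multiplies block $\ell$ by $1-\tau\langle1/\Lambda_\ell\rangle$. These multipliers are positive and increasing in $\ell$. Since $1/\Lambda_0-1/\Lambda_\pm=\pm\psi(1\mp\theta)$, we obtain

$$\mathbf D_\tau(\mathbf y)=(\alpha_0\mathbf I+\beta_0\mathbf M_{\bar\theta})\mathbf y,\qquad\bar\theta=\frac{\langle\psi\theta\rangle}{\langle\psi\rangle},\tag{15}$$

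where $\alpha_0=1-\tau\langle1/\Lambda_0\rangle>0$ and $\beta_0=\tau\langle\psi\rangle(1-\bar\theta^2)>0$.

The next lemma says that the posterior never infers much more slope than the query has. This holds at every noise level and every input scale.

**Lemma B.1.** *If $\mathbf y\ne\mathbf 0$ and $Z(\mathbf y)\le1$, then $\chi\ge-3/K$ and $\bar\theta\le\sigma_++3/K$.*

*Proof.* Write $\delta=1/K$ in this proof. We have $V_-+V_+>0$, since otherwise $Z=2K$. The inequality $2\sigma-2K\chi\le3-\chi$ gives $\chi\ge-3\delta$.

Parametrize a smoothed component by $\theta$ and $g=(\Lambda_-\Lambda_0\Lambda_+)^{1/3}$. Then $\Lambda_\ell=g(1+\theta\ell)(1-\theta^2)^{-1/3}$. Up to an additive constant, its negative log density at $\mathbf y$ is

$$\frac d2\log g+\frac m2\sum_\ell\frac{V_\ell}{\Lambda_\ell}=\frac d2\log g+\frac{m\bar V}{2g}\Phi(\theta),\tag{16}$$

where

$$\Phi(\theta)=2(1-\sigma\theta)(1-\theta^2)^{-2/3}+(1-\chi)(1-\theta^2)^{1/3}\in(0,4].$$

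For $\sigma_++\delta\le\theta\le0.1$,

$$(1-\theta^2)^{2/3}\Phi'(\theta)=-2\sigma+\frac{8\theta}3\,\frac{1-\sigma\theta}{1-\theta^2}-\frac{2\theta}3(1-\chi)\ge2(\theta-\sigma)+\frac23\theta\chi\ge\delta.$$

Thus $(\log\Phi)'\ge\delta/4$ on this interval.

Call a component *steep* if $\theta\ge\sigma_++2\delta$. Replace the parameters of a steep component by $(\theta-\delta,\ ge^{-\delta^2/8})$. This lowers $\log g$ by $\delta^2/8$, and multiplies the second term of Eq. (16) by at most $e^{-\delta^2/8}$. At fixed $g$, we have $\pm\partial_\theta\log\Lambda_\pm\ge1/2$. The new variances therefore satisfy

$$\lambda_-\le\lambda_-'<\lambda_+'\le\lambda_+.$$

Round $\lambda_-'$ down and $\lambda_+'$ up to the grid. Each $\log\Lambda_\ell$ changes by at most $1/d\le\delta^2/16$. We have found another mixture component whose density at $\mathbf y$ is at least $e^{d\delta^2/32}$ times that of the steep one.

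Prior weights differ by a factor of at most $d^3$, and values of $\psi$ by a factor of at most $2d$. Under the $\psi$-weighted posterior, all steep components together thus have mass at most $2d^6e^{-d\delta^2/32}$. This is at most $\delta$ for small $c_0$, so $\bar\theta\le\sigma_++3\delta$. □

**Proof of Theorem 3.1(b).** We first rule out a substantially negative slope. Let

$$Z'=\frac{K(V_--V_+)}{V_-+V_0+V_+},$$

which is the statistic of Lemma A.2 for $\mathbf A=-K\mathbf S$. Unless $\mathbf w_i=\mathbf 0$, a forward step multiplies the blocks of $\mathbf y_i$ by positive, nondecreasing factors. Normalize the smallest factor to one. The numerator of $Z'$ then does not increase, and the denominator does not decrease. Hence $Z'(\mathbf w_i)\le Z'(\mathbf x_i)_+$. By Lemma A.2 with $\mathcal U=\mathbb R^d$, we have $Z'(\mathbf x_i)\le1$ for all $i\le N$ with probability at least $1-1/d$.

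Now take $\mathcal U=\{Z\le1,\ Z'\le1\}$ and a nonzero $\mathbf x_i\in\mathcal U$. From $Z'=-2K\sigma/(3-\chi)\le1$ and $\chi\ge-1$, we get $\sigma\ge-2/K$. Lemma B.1 then gives $(\bar\theta-\sigma)_+\le5/K$. By Eq. (15) and $a_i,b_i\ge0$, the one-sided form of Lemma A.1 applies, so

$$Z(\mathbf w_i)\le Z(\mathbf x_i)_++634/K.$$

This also holds when $\mathbf x_i=\mathbf 0$, since then $\mathbf w_i=\mathbf 0$.

We have $634N/K<1/60$. A second application of Lemma A.2 shows that, with probability at least $1-2/d$, the trajectory stays in $\mathcal U$ and $Z(\mathbf x_N)\le1/30$. Lemma A.3 finishes the proof. □

## C Noiseless samplers

We use Nikodym's theorem in its whole-plane form [18, 19]. There is a Lebesgue-null set $\mathcal E\subset\mathbb R^2$ such that every $\mathbf u\in\mathbb R^2$ lies on a line $L$ with $L\setminus\{\mathbf u\}\subset\mathcal E$.

The directions can be chosen measurably. Enlarge $\mathcal E$ to a null $G_\delta$ set. The admissible pairs of a point and a unit direction then form a Borel set, because its complement is the projection of a $\sigma$-compact set. The Jankov–von Neumann selection theorem, followed by a change on a null set, gives a Borel unit vector field $\mathbf e$ such that, for almost every $\mathbf u$,

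$$\mathbf u+s\,\mathbf e(\mathbf u)\in\mathcal E\qquad\text{for all }s\ne0.\tag{17}$$

**Proof of Theorem 3.2.** Choose three coordinates $y^{(0)},y^{(1)},y^{(2)}$ in the middle block, where $\mathbf S$ vanishes. For $y^{(0)}\ne0$, put

$$\Pi(\mathbf y)=\frac{(y^{(1)},y^{(2)})}{y^{(0)}},\qquad\mathbf G(\mathbf y)=\mathbf S\mathbf y+\frac{y^{(0)}}d\,\mathbf e(\Pi(\mathbf y)),$$

with $\mathbf e$ placed in coordinates $(1),(2)$. Then $\mathbf G(a\mathbf y)=a\mathbf G(\mathbf y)$ for all $a\ne0$. The set $\mathcal B=\{y^{(0)}=0\}\cup\Pi^{-1}(\mathcal E)$ is null. With $\theta=0.1/(1+\tau)$ and $\theta_0=50\sqrt{\log d/d}$, define

$$(1+\tau)\hat{\mathbf s}_\tau(\mathbf y)=-\mathbf y+\begin{cases}\theta\mathbf G(\mathbf y),&\mathbf y\notin\mathcal B,\ \theta\le\theta_0,\\ \theta\mathbf M_\theta\mathbf y,&\mathbf y\notin\mathcal B,\ \theta>\theta_0,\ \sigma(\mathbf y)>\theta_0/2,\\ \mathbf 0,&\text{otherwise.}\end{cases}$$

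*Accuracy.* For $\theta\le\theta_0$, Eq. (13) and $\|\mathbf M_\theta-\mathbf S\|\le2\theta$ bound the error by $C(\theta_0^2\sqrt d+1/d)\le Cd^{-1/2}\log d$. For $\theta>\theta_0$, Eq. (14) shows that the field is exact outside a set of probability at most $4d^{-6}$. That set contributes at most $Cd^{-2}$ to Eq. (2).

*Confinement.* With probability tending to one, $\sigma(\mathbf z)\le\theta_0/2$ and Eq. (17) holds at $\Pi(\mathbf z)$. On this event, consider a query $\mathbf y=a\mathbf z+b\mathbf G(\mathbf z)$.

If $b\ne0$, then $\mathbf y\in\mathcal B$. Indeed, either $a=0$ and $y^{(0)}=0$, or

$$\Pi(\mathbf y)=\Pi(\mathbf z)+\frac b{ad}\,\mathbf e(\Pi(\mathbf z))\in\mathcal E.$$

The answer is then a multiple of $\mathbf y$. If $b=0$, the second case in the definition of the field cannot occur, so the answer is a combination of $\mathbf z$ and $\mathbf G(\mathbf z)$. By induction, every query and the output lie in the span of these two vectors.

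*Error.* Write the output as $\mathbf x=a\mathbf z+b\mathbf G(\mathbf z)$, and put $\mathbf w=(a\mathbf I+b\mathbf S)\mathbf z$. Take $K=10^5$. Both $Z(\mathbf z)$ and $\sigma(\mathbf z)$ tend to zero in probability. Lemma A.1 with $\theta=0$ gives $Z(\mathbf w)\le9/K+o(1)$, uniformly in $a$ and $b$.

When all $V_\ell(\mathbf z)\in[1/2,2]$, we have $\|\mathbf w\|\ge|b|\sqrt{m/2}$ and $|z^{(0)}|\le\sqrt{2m}$. Hence $\|\mathbf x-\mathbf w\|\le2\|\mathbf w\|/d$. By Eq. (12), $Z(\mathbf x)\le1/30$ with probability tending to one. Lemma A.3 finishes the proof. □

## D Covariance restoration and global error

**Proof of Eq. (7).** The weights are $\omega_l=2(-1)^{l-1}\binom{2r}{r-l}/\binom{2r}r$. They sum to one, alternate in sign, and decrease in modulus. Thus $|\omega_l|\le2$, their partial sums lie in $[0,2]$, and $\sum_l|\omega_l|\le4^r/\binom{2r}r\le2\sqrt r$.

Suppose $|C_{l-1}|\le3$, and put $B=e_l+C_{l-1}\ge0.97e_l$. Then $B^2+2e_l\omega_l\ge0.9e_l^2$, so $c_l$ is real and

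$$|c_l|=\frac{2e_l|\omega_l|}{B+\sqrt{B^2+2e_l\omega_l}}\le1.05|\omega_l|.$$

Eq. (6) gives

$$2e_lc_l+c_l^2+2c_lC_{l-1}=2e_l\omega_l,\tag{18}$$

so $|c_l-\omega_l|\le0.09/l^2$. Hence $C_l$ is within $0.15$ of $\sum_{j\le l}\omega_j$. This closes the induction and proves both bounds. In particular, $0.7h\le\nu^2\le1.3h$. □

**Proof of Proposition 3.3.** Abbreviate $\mathbf s_l=\mathbf s_{\tau+\eta_l}(\mathbf y_l)$ and $\mathbf F_l=\mathbf F_{\tau+\eta_l}$. Integration by parts gives $\mathbb E\mathbf s_l=\mathbf 0$ and $\mathbb E[\mathbf y_l\mathbf s_l^\top]=-\mathbf I$. Differentiating the Gaussian convolution gives

$$\mathbb E[\mathbf x\mid\mathbf y_l]=\mathbf y_l+\eta_l\mathbf s_l,\qquad\mathbb E[\mathbf s_j\mid\mathbf y_l]=\mathbf s_l\quad(j\le l).$$

Therefore $\mathbb E[\mathbf x\mathbf s_l^\top]=-\mathbf I+\eta_l\mathbf F_l$, and $\mathbb E[\mathbf s_j\mathbf s_l^\top]=\mathbf F_l$ for $j\le l$. Expanding Eq. (8),

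$$\mathrm{Cov}(\mathbf x')=\mathrm{Cov}(\mathbf x)+(\nu^2-2hC_r)\mathbf I+h^2\sum_l(2e_lc_l+c_l^2+2c_lC_{l-1})\mathbf F_l.$$

Since $\nu^2-2hC_r=-h$, Eq. (18) yields Eq. (9). For a Gaussian, $\mathbf F_l=(\boldsymbol\Sigma+(\tau+\eta_l)\mathbf I)^{-1}$. The product formula is then the partial fraction identity

$$\sum_l\frac{\omega_l\eta_l}{u+\eta_l}=\prod_l\frac{\eta_l}{u+\eta_l}.\qquad\square$$

Theorem 3.4 requires three further lemmas. The first controls the difference between the score of a mixture and the score of the component that generated the point.

**Lemma D.1 (Component scores).** *Let $p_\tau=\sum_{j=1}^k\pi_jp^j_\tau$ be a smoothed Gaussian mixture with component scores $\mathbf s^j_\tau$. Draw $J\sim\pi$ and $\mathbf y\sim p_\tau^J$. Let $J'$ be a conditionally independent draw from the posterior of the label given $\mathbf y$. Put $\boldsymbol\rho_\tau=\mathbf s^J_\tau(\mathbf y)-\mathbf s_\tau(\mathbf y)$. Then*

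$$\mathbb Ee^{\tau\|\boldsymbol\rho_\tau\|^2/16}\le\mathbb Ee^{\tau\|\mathbf s^J_\tau(\mathbf y)-\mathbf s^{J'}_\tau(\mathbf y)\|^2/16}\le k.$$

*Proof.* The first inequality is Jensen's. For the second, we show that any two Gaussian densities $q,q'$ with covariances at least $\tau\mathbf I$ satisfy

$$\int\sqrt{qq'}\,\exp\left(\frac\tau{16}\|\nabla\log(q'/q)\|^2\right)\le1.\tag{19}$$

Let $B=\int\sqrt{qq'}$ and $f=\frac12\log(q'/q)$. The density $\sqrt{qq'}/B$ is Gaussian. Its precision is the average of the two precisions, and so is at most $\mathbf I/\tau$. Whiten this Gaussian and rotate to diagonalize the Hessian of $f$. In the new standard normal coordinates,

$$f=f_0+\sum_i\left(b_iz_i+\tfrac12\beta_iz_i^2\right),\qquad|\beta_i|<1,\qquad\tau\|\nabla_{\mathbf y}f\|^2\le\sum_i(b_i+\beta_iz_i)^2.$$

Both $\mathbb Ee^f$ and $\mathbb Ee^{-f}$ equal $1/B$. Taking their geometric mean gives

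$$\frac1B=\prod_i(1-\beta_i^2)^{-1/4}\exp\frac{b_i^2}{2(1-\beta_i^2)}.$$

On the other hand,

$$\mathbb Ee^{\tau\|\nabla_{\mathbf y}f\|^2/4}\le\prod_i(1-\beta_i^2/2)^{-1/2}\exp\frac{b_i^2}{4(1-\beta_i^2/2)}.$$

Each factor of the second product is at most the matching factor of the first. This proves Eq. (19).

The joint density of $(J,J',\mathbf y)$ is

$$\frac{\pi_jp_\tau^j\,\pi_{j'}p_\tau^{j'}}{p_\tau}\le\sqrt{\pi_j\pi_{j'}}\sqrt{p_\tau^jp_\tau^{j'}}.$$

Summing Eq. (19) over pairs bounds the expectation by $(\sum_j\sqrt{\pi_j})^2\le k$. □

Integrating the resulting tail bound gives, for $u\ge0$,

$$\mathbb E\|\boldsymbol\rho_\tau\|^4\le CH^2/\tau^2,\qquad\mathbb E\big(\tau\|\boldsymbol\rho_\tau\|^2-16(\log k+u)\big)_+\le16e^{-u}.\tag{20}$$

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is jointly convex, at most $2$, and bounded by both the KL and the chi-square divergence.

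**Lemma D.2 (Small centered shifts).** *If $\mathbf W$ is centered and independent of $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$, then $d_H^2(\mathrm{Law}(\mathbf W+\boldsymbol\xi),\mathrm{Law}(\boldsymbol\xi))\le6\,\mathbb E\|\mathbf W\|^4$.*

*Proof.* Put $a=\mathbb E\|\mathbf W\|^4$. We may assume $a\le1/2$. Let $\mathbf W_1,\mathbf W_2$ be independent copies of $\mathbf W$ conditioned on $\|\mathbf W\|\le1$. The discarded event has probability at most $a$, and so costs at most $2a$ by convexity. Centering gives $\|\mathbb E\mathbf W_1\|\le2a$. The chi-square divergence of $\mathbf W_1+\boldsymbol\xi$ from $\boldsymbol\xi$ is

$$\mathbb Ee^{\mathbf W_1^\top\mathbf W_2}-1\le\|\mathbb E\mathbf W_1\|^2+\mathbb E(\mathbf W_1^\top\mathbf W_2)^2\le4a^2+2a\le4a.\qquad\square$$

The last lemma is a form of the Hellinger chain inequality of Jayram [20]. We include a short proof.

**Lemma D.3 (Accumulation).** *Let $P,Q$ be laws of a finite sequence, with positive conditional densities $P_i,Q_i$ given the past. Then $\mathrm{TV}(P,Q)^2\le5\sum_i\mathbb E_P\,d_H^2(P_i,Q_i)$.*

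*Proof.* Let $\zeta_i=\sqrt{Q_i/P_i}$ and $U_i=\prod_{j\le i}\zeta_j$. Under $P$, given the past, $1-\zeta_i$ has mean $d_H^2(P_i,Q_i)/2$ and second moment $d_H^2(P_i,Q_i)$. For $U\ge1$, we have $(1-U\zeta)_+^2\le(1-\zeta)^2$. For $U<1$,

$$(1-U\zeta)^2=(1-U)^2+2U(1-U)(1-\zeta)+U^2(1-\zeta)^2.$$

Step $i$ therefore increases $\mathbb E_P(1-U_i)_+^2$ by at most $\frac54\mathbb E_Pd_H^2(P_i,Q_i)$. For the final product $U$, we have $\mathrm{TV}=\mathbb E_P(1-U^2)_+\le2\,\mathbb E_P(1-U)_+$. Cauchy–Schwarz completes the proof. □

**Proof of Theorem 3.4.** We compare Algorithm 1 with a reference chain that has the exact marginals. Consider one step from $\tau$ to $\tau-h$, and put $\kappa=h/\tau\le T/n$. The condition on $n$ gives $\eta_r\le\tau$.

*The reference chain.* Given $\mathbf x$, draw a label $J$ from its posterior $w(\mathbf x)$ at level $\tau$. Independently, generate the probes as in the algorithm. Define

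$$\mathbf m_j=\mathbf x+h\sum_lc_l\mathbf s^j_{\tau+\eta_l}(\mathbf y_l),\qquad\mathbf E_j=2h\prod_l\eta_l(\boldsymbol\Sigma_j+(\tau+\eta_l)\mathbf I)^{-1},$$

and draw the next state from $\mathcal N(\mathbf m_J,\nu^2\mathbf I-\mathbf E_J)$. This is valid because $\mathbf 0\preceq\mathbf E_j\preceq2^{1-r}h\,\mathbf I\preceq\frac12\nu^2\mathbf I$.

Suppose $\mathbf x\sim p_\tau$. Given $J=j$, the next state is Gaussian. By Proposition 3.3, it has the mean and covariance of $p^j_{\tau-h}$. Started from $p_{\tau_0}$, the reference chain therefore has marginal $p_{\tau_i}$ at every level. All expectations below refer to this chain.

*One-step comparison.* The probes have the same conditional law in both chains, so we condition on $\mathbf x,\mathbf y_1,\dots,\mathbf y_r$. The label still has law $w(\mathbf x)$. Let $\bar{\mathbf m}=\sum_jw_j(\mathbf x)\mathbf m_j$, and let $\hat{\mathbf m}$ be the conditional mean of Eq. (8).

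We pass from the reference kernel to the algorithm's kernel in three stages:

1. Restore the covariance $\nu^2\mathbf I$. By the Gaussian KL formula, this costs at most $Cd4^{-r}$.
2. Replace $\mathbf m_J$ by $\bar{\mathbf m}$, using Lemma D.2.
3. Shift the mean to $\hat{\mathbf m}$, again using the Gaussian KL formula.

By the triangle inequality for $d_H$,

$$\mathbb E\,d_H^2\le C\left(d4^{-r}+\frac{\mathbb E\|\mathbf m_J-\bar{\mathbf m}\|^4}{h^2}+\frac{\mathbb E\|\bar{\mathbf m}-\hat{\mathbf m}\|^2}h\right).\tag{21}$$

Put $\boldsymbol\rho_l^j=(\mathbf s^j_{\tau+\eta_l}-\mathbf s_{\tau+\eta_l})(\mathbf y_l)$ and $\mathbf g_l=\sum_jw_j(\mathbf x)\boldsymbol\rho_l^j$. Then

$$\mathbf m_J-\bar{\mathbf m}=h\sum_lc_l(\boldsymbol\rho_l^J-\mathbf g_l),\qquad\bar{\mathbf m}-\hat{\mathbf m}=h\sum_lc_l\big[\mathbf g_l+(\mathbf s-\hat{\mathbf s})_{\tau+\eta_l}(\mathbf y_l)\big].$$

The vector $\mathbf g_l$ is a conditional expectation of $\boldsymbol\rho_l^J$, and $\mathbf y_l\sim p_{\tau+\eta_l}$. Minkowski's inequality with Eqs. (2), (7), and (20) gives

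$$\frac{\mathbb E\|\mathbf m_J-\bar{\mathbf m}\|^4}{h^2}\le Cr^2H^2\kappa^2,\qquad\frac{\mathbb E\|\bar{\mathbf m}-\hat{\mathbf m}\|^2}h\le Cr\kappa\Big(\varepsilon^2+\max_l\tau\mathbb E\|\mathbf g_l\|^2\Big).\tag{22}$$

*The posterior changes little along a probe.* Fix $l$, and let $w'$ be the posterior of $J$ given $\mathbf y_l$ alone. Since $\sum_jw_j'\boldsymbol\rho_l^j=\mathbf 0$, we have $\mathbf g_l=\sum_j(w_j-w_j')\boldsymbol\rho_l^j$. Cauchy–Schwarz gives

$$\tau\|\mathbf g_l\|^2\le2\,d_H^2(w,w')\,(U+U'),$$

where

$$U=\mathbb E\big[\tau\|\boldsymbol\rho_l^J\|^2\mid\mathbf x,\mathbf y_l\big],\qquad U'=\mathbb E\big[\tau\|\boldsymbol\rho_l^J\|^2\mid\mathbf y_l\big].$$

Truncate $U$ and $U'$ at $16(\log k+2r)$. Jensen's inequality, Eq. (20), and $d_H^2\le2$ yield

$$\tau\mathbb E\|\mathbf g_l\|^2\le C(H+r)\,\mathbb E\,d_H^2(w,w')+C4^{-r}.$$

The variables $J\to\mathbf x\to\mathbf y_l$ form a Markov chain. De Bruijn's identity, applied to the mixture and to each component, gives

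$$\mathbb E\,d_H^2(w,w')\le\mathbb E\,\mathrm{KL}(w\|w')=I(J;\mathbf x)-I(J;\mathbf y_l)=\frac12\int_\tau^{\tau+\eta_l}\mathbb E\|\boldsymbol\rho_u\|^2\,du\le CHr^2\kappa.$$

Thus $\tau\mathbb E\|\mathbf g_l\|^2\le C(r^3H^2\kappa+4^{-r})$. Substituting into Eqs. (21) and (22), and using $r\kappa\le1$, we obtain

$$\mathbb E\,d_H^2\le C\big(r\kappa\varepsilon^2+r^4H^2\kappa^2+d4^{-r}\big).$$

For $k=1$, every $\boldsymbol\rho_l^j$ vanishes and the middle term is absent.

*Summation.* By convexity of KL, the initial laws satisfy $d_H^2\le R^2/(2\tau_0)$. Apply Lemma D.3 to the initial draw and the $n$ steps, and use $\kappa\le T/n$. This proves Eq. (10). □

**Accuracy of the mixture field for $\gamma$.** For the target of Appendix B, both labels in Lemma D.1 select $\gamma$ except with probability at most $2/d$. That lemma and Cauchy–Schwarz give

$$\tau\mathbb E\|\boldsymbol\rho_\tau\|^2\le\mathbb E\big[\tau\|\mathbf s_\tau^J-\mathbf s_\tau^{J'}\|^2\,\mathbf 1_{J\ne J'}\big]\le Cd^{-1/2}\log d.$$

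Conditioning on the event that $J$ selects $\gamma$ costs a factor of at most two. The population field of this mixture is therefore $d^{-1/5}$-accurate for $\gamma$ when $d$ is large, as used in Section 4.
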